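# ONE MISSING ENTRY: THE WORST-CASE ERROR OF TENSOR COMPLETION WITH A FULLY LEARNED $U_1$ NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The TC-U1 model completes a tensor by minimizing the $l_1$ norm of its transform jointly over the missing entries and over orthogonal transforms along the modes. We study its global minimizers for real $n\times\cdots\times n$ tensors of fixed order $h\ge3$ when all transforms are learned. With no noise and exactly one missing entry, we prove that the worst-case relative Frobenius error is $\Theta(n^{(h-1)/2})$. The lower bound holds for a blockwise constant tensor, whichever entry is removed. We also construct incoherent tensors, of Tucker rank bounded independently of $n$, for which every incomplete observation set leaves a constant relative error. With one entry missing, all these tensors are recovered exactly by using their generating transforms, and also by the convex envelope of the TC-U1 objective. The conditional recovery theorem for TC-U1 therefore cannot be improved, in the fully learned case, to a guarantee based on rank, incoherence and sampling rate.

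## 1 INTRODUCTION AND RELATED WORKS

Transform-based tensor recovery assumes that the data become sparse or low-rank after a change of basis along some modes. Exact completion is well understood when the transform is given (Zhang & Aeron, 2017; Lu et al., 2019; Song et al., 2020). Since a suitable transform is seldom known, Kong et al. (2021) and Zheng et al. (2024) learn it together with the missing entries.

The tensor $U_1$ norm of Anonymous (2023) applies this idea to entrywise sparsity. For matrices $U_1,\dots,U_h$, write $\mathcal U(\mathcal X)=\mathcal X\times_1U_1\cdots\times_hU_h$, and likewise for other letters. When every mode is learned, TC-U1 is

$$\min_{\mathcal X}\ \phi(\mathcal X)\quad\text{s.t. }\|\Psi_{\mathbb I}(\mathcal M)-\Psi_{\mathbb I}(\mathcal X)\|_F\le\delta,\qquad \phi(\mathcal X)=\min_{U_1,\dots,U_h\in O(n)}\|\mathcal U(\mathcal X)\|_1, \tag{1}$$

where $\Psi_{\mathbb I}$ keeps the entries in the observed set $\mathbb I$.

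Let $\hat{\mathcal U}$ be the learned transform and $p$ the sampling rate. Let $\mathbb S$ be the space of tensors whose transforms are supported within the support of $\hat{\mathcal U}(\mathcal M)$. Theorem 2 of Anonymous (2023), an argument of the type in Candès & Plan (2010), bounds the error by a multiple of $\delta$ provided that

$$P_{\mathbb S}\Psi_{\mathbb I}P_{\mathbb S}\succeq C_2p\,P_{\mathbb S},\qquad \big\|\hat{\mathcal U}P_{\mathbb S^\perp}\Psi_{\mathbb I}P_{\mathbb S}(P_{\mathbb S}\Psi_{\mathbb I}P_{\mathbb S})^{-1}\hat{\mathcal U}^{-1}\operatorname{sgn}\hat{\mathcal U}(\mathcal M)\big\|_\infty\le C_1<1. \tag{2}$$

These conditions concern the output of the optimization. One would like to impose them on the transforms that generated the data instead, or to derive them from low rank, incoherence and sufficient sampling. We show that neither improvement is possible for (1). We also determine how large the error from one missing entry can be.

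Two earlier lower bounds are closest in spirit. Mu et al. (2014) show that the sum of nuclear norms needs more Gaussian measurements than necessary. Krahmer & Stöger (2021) show that nuclear norm matrix completion can amplify adversarial noise by a dimension factor. The first obstruction disappears with more measurements, and the second disappears with the noise. Ours persists with no noise and all entries but one. It also contrasts with the tensor nuclear norm, which completes incoherent low-rank third-order tensors from a vanishing fraction of their entries (Yuan & Zhang, 2016).

For fully observed data, minimizing the $l_1$ norm over bases is a form of dictionary learning (Gribonval & Schnass, 2010; Spielman et al., 2012). Shakeri et al. (2018) study Kronecker-structured dictionaries. For unit tensors, $2\log\phi$ is the real analogue of the minimal Rényi–Ingarden–Urbanik entropy of order $1/2$ (Enríquez et al., 2015). From dictionary learning we borrow the idea that random sparse coefficients determine a basis, with closeness measured by fourth powers as in Zhai et al. (2020).

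## 2 MAIN RESULTS

Throughout, $h\ge3$ is fixed. We write $\mathcal E_\omega=e_{\omega_1}\circ\cdots\circ e_{\omega_h}$. The spectral norm $\|\cdot\|_\sigma$ is the largest inner product with a unit rank-one tensor, and the tensor nuclear norm $\|\cdot\|_*$ is its dual.

**Definition 1.** A matrix $W\in\mathbb R^{n\times r}$ is *spread* if $W^TW=I$ and every row has $l_1$ norm at most $1/2$.

The normalized indicators of $r$ disjoint blocks of size at least four form a spread matrix. So do $r$ columns of a normalized Hadamard matrix of order $n\ge4r^2$. For a partition into equal blocks, and in the Hadamard case, every row has squared norm $r/n$. This is the smallest possible coherence.

With spread factors, one missing entry is easy to restore.

**Property 1.** *Let $\mathcal M=\mathcal W(\mathcal Z)$, where $\mathcal Z\in\mathbb R^{r\times\cdots\times r}$ is arbitrary and $W_1,\dots,W_h$ are spread. Suppose that exactly one entry is missing.*

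*(i) For any orthogonal $\hat U_k$ whose first $r$ rows form $W_k^T$, the conditions (2) hold with $C_1=1/7$ and $C_2=63/64$. Moreover, $\mathcal M$ is the unique completion minimizing $\|\hat{\mathcal U}(\cdot)\|_1$.*

*(ii) The convex envelope of $\phi$ is $\|\cdot\|_*$, and $\mathcal M$ is the unique completion minimizing it.*

For learned transforms, we have the following upper and lower bounds.

**Theorem 1.** *Let $\mathcal M$ be arbitrary, let $\delta=0$, and let only the entry $\omega$ be missing. Every local minimizer $(\hat{\mathcal X},\{U_k\})$ of the joint problem (1) satisfies*

$$|\hat{\mathcal X}_\omega|\le4n^{(h-1)/2}\|\Psi_{\mathbb I}(\mathcal M)\|_F.$$

*In particular, $\|\hat{\mathcal X}-\mathcal M\|_F\le5n^{(h-1)/2}\|\mathcal M\|_F$.*

**Theorem 2.** *There are $c>0$ and $r_0$, depending only on $h$, such that for every $r\ge r_0$ some nonzero $\mathcal Z\in\mathbb R^{r\times\cdots\times r}$ has the following property. Take any $n$, any spread $W_1,\dots,W_h\in\mathbb R^{n\times r}$, and $\mathcal M=\mathcal W(\mathcal Z)$. Let $\hat{\mathcal X}$ be any global minimizer of (1).*

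*(i) If at least one entry is missing, then for every $\delta\ge0$,*

$$\|\hat{\mathcal X}-\mathcal M\|_F\ge c\,r^{-(h+1)/2}\|\mathcal M\|_F.$$

*(ii) If exactly one entry is missing and $0\le\delta\le c\,r^{-(h+1)/2}\|\mathcal M\|_F$, then*

$$\|\hat{\mathcal X}-\mathcal M\|_F\ge c\,r^{(h-1)/2}\|\mathcal M\|_F.$$

Taking $r=\lfloor n/4\rfloor$ and block indicators in (ii) matches Theorem 1. Thus the worst-case relative error with one missing entry and $\delta=0$ is $\Theta(n^{(h-1)/2})$. This order is attained even though at least $4^h-1$ copies of the missing value are observed.

Taking $r=r_0$ in (i) gives tensors of arbitrarily large size, with a fixed core and optimal coherence, whose exact recovery requires all $n^h$ entries. There is no contradiction with Anonymous (2023): in these examples, (2) must fail at the learned transforms when $\delta=0$.

These are worst-case statements. The core is obtained by a probabilistic construction, and our $r_0$ is very large.

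## 3 THE PROOF OF PROPERTY 1

For spread $W_k$ and any index $\omega$, we can write

$$e_{\omega_k}=W_kc_k+\gamma_kz_k,\qquad \|c_k\|_1\le\tfrac12,\quad\gamma_k\ge\tfrac{\sqrt3}2, \tag{3}$$

where $z_k$ is a unit vector orthogonal to the columns of $W_k$.

*Proof.* (i) Let $b=\operatorname{vec}\hat{\mathcal U}(\mathcal E_\omega)$, and let $b_S$ be its restriction to the support of $\hat{\mathcal U}(\mathcal M)$. Then $\|b\|_2=1$ and $\|b_S\|_1\le1/8$. In transformed coordinates, $\Psi_{\mathbb I}=I-bb^T$, which gives the first condition in (2). The norm in the second condition is at most $\|b_S\|_1/(1-\|b_S\|_2^2)\le8/63$. Adding $t\mathcal E_\omega$ to $\mathcal M$ increases the objective by at least $|t|(\|b\|_1-2\|b_S\|_1)\ge3|t|/4$.

(ii) We have $\phi\ge\|\cdot\|_*$, with equality on rank-one tensors. Every $\mathcal X$ is a convex combination of rank-one tensors of norm $\|\mathcal X\|_*$, which identifies the envelope.

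Choose $\mathcal A$ in the range of $\mathcal W$ with $\|\mathcal A\|_\sigma\le1$ and $\langle\mathcal A,\mathcal M\rangle=\|\mathcal M\|_*$. By Cauchy–Schwarz, $\|\mathcal A\pm z_1\circ\cdots\circ z_h\|_\sigma\le1$. Therefore $\|\mathcal M+t\mathcal E_\omega\|_*\ge\|\mathcal M\|_*+|t|(\prod_k\gamma_k-2^{-h})$, and the last factor is positive. $\square$

## 4 THE PROOF OF THEOREM 1

*Proof.* We may assume that $t=\hat{\mathcal X}_\omega\ge0$ and that $a=U_1e_{\omega_1}$ has the smallest $l_1$ norm among the $U_ke_{\omega_k}$. Let $b$ be the Kronecker product of the others, so that $1\le\|a\|_1\le\|b\|_1$.

Let $Z$, with rows $Z_i$, be the mode-1 unfolding of $\mathcal U(\Psi_{\mathbb I}(\mathcal M))$. The objective is $\|Z+tab^T\|_1$. For $\nu=n^{(h-1)/2}\|\Psi_{\mathbb I}(\mathcal M)\|_F$, we have $\sum_i\|Z_i\|_1^2\le\nu^2$ and $\|a^TZ\|_1\le\nu$.

Fix $i$ and put $v=-a_ie_i$. Replace $U_1$ by $\exp(\theta(va^T-av^T))U_1$ and $t$ by $t(1+\theta v^Ta)$. This curve is feasible, and the derivative of the unfolded transform at $\theta=0$ is

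$$tvb^T+va^TZ-av^TZ.$$

By convexity, the directional derivative of the $l_1$ norm along the first term is at most

$$\|Z_i\|_1-\|Z_i+ta_ib^T\|_1\le2\|Z_i\|_1-t|a_i|\|b\|_1.$$

The other two terms have total $l_1$ norm at most $|a_i|\nu(1+\|a\|_1)\le2\nu|a_i|\|b\|_1$. Local optimality therefore gives

$$(t-2\nu)|a_i|\|b\|_1\le2\|Z_i\|_1\quad\text{for every }i.$$

If $t>2\nu$, squaring and summing yields $t-2\nu\le2\nu$. $\square$

## 5 CONSTRUCTION OF THE CORE TENSOR

The core will be $\mathcal Z=\mathcal G+\mathcal K+\mathcal P$. The part $\mathcal P$ is a rank-one tensor with its largest entries removed. Those entries carry little of its $l_1$ norm but almost all of its Frobenius norm. A nearly cost-free change of transforms lets a large value in the missing entry cancel $\mathcal P$. The parts $\mathcal G$ and $\mathcal K$ prevent the same saving from being made with a small value.

Let $q$ be an integer, fixed in Lemma 2 in terms of $h$. Split $\{1,\dots,r\}$ into sets $\mathbb A,\mathbb B,\mathbb C$ of sizes $q,R,R$, and put $\mathbb D=\mathbb B\cup\mathbb C$. If $r-q$ is odd, we use $r-1$ and pad the core with zeros. Set

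$$\alpha=2^{-2h-5},\quad\varepsilon=2^{-h-2}\alpha,\quad m=R^{h-1},\quad\ell=\log R,\quad N=\lceil R\ell^7\rceil.$$

Asymptotic notation refers to $R\to\infty$ with $h,q$ fixed, and is uniform in everything else. The symbol $\tilde O$ hides powers of $\ell$. For a tensor $\mathcal S$ of order $h-1$, $v\circ_k\mathcal S$ denotes the outer product with $v$ placed in mode $k$.

**The tensor $\mathcal P$.** Let $x_A=\alpha\mathbf 1_{\mathbb A}/q$, $x_B=\mathbf 1_{\mathbb B}/R$ and $x=x_A+x_B$. Define

$$\mathcal P=x_B^{\circ h}+\sum_{k=1}^hx_A\circ_kx_B^{\circ(h-1)}.$$

Then $\|\mathcal P\|_F=O(m^{-1/2})$, and

$$\|\mathcal P-x^{\circ h}\|_1=(1+\alpha)^h-1-h\alpha\le2^h\alpha^2=\varepsilon/8. \tag{4}$$

**The tensor $\mathcal K$.** Identify $\mathbb B$ with $\mathbb Z/R\mathbb Z$. Let $\mathcal L$ have independent random signs on $\{i\in\mathbb B^h:\sum_ki_k=0\}$ and zeros elsewhere. Its sum $\mathcal F_k$ along mode $k$ has independent signs on $\mathbb B^{h-1}$. Partition $\mathbb C^{h-1}$ into $q$ parts of size $m/q+O(1)$, indexed by $a\in\mathbb A$. Let $\mathcal S_a$ have independent signs on part $a$ and zeros elsewhere.

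Call a tensor *flat* if every mode unfolding has operator norm $O(\sqrt{m/R})$. Its spectral norm then obeys the same bound. The tensor $\mathcal L$ is flat because the nonzero rows of each unfolding have disjoint supports of size $m/R$. A $d_1\times d_2$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt{d_1}+\sqrt{d_2})$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). We can thus fix the signs so that all $\mathcal F_k$ and $\mathcal S_a$ are flat. Define

$$\mathcal K=\frac1m\Big(\mathcal L+\sum_{k=1}^h\sum_{a\in\mathbb A}e_a\circ_k\mathcal S_a\Big).$$

It satisfies

$$\|\mathcal K\|_1=h+1,\qquad\|\mathcal K\|_F=O(m^{-1/2}),\qquad\|\mathcal K\|_\sigma=O(R^{-h/2}). \tag{5}$$

**The tensor $\mathcal G$.** We choose this part to control all transforms of the following kind at once.

**Definition 2.** A pair $(\mathcal V,\mathcal T)$ is *admissible* if $V_k\in\mathbb R^{N\times r}$ satisfies $(1-\ell^{-2})I\preceq V_k^TV_k\preceq I$ for every $k$, and $\mathcal T=w_1\circ\cdots\circ w_h$ with $w_k\in\mathbb R^N$ and $\|w_k\|_2\le1$. For such a pair, put

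$$\mathcal Y=\mathcal V(\mathcal K+\mathcal P)+\mathcal T,\qquad\kappa_k=\frac1{2R}\sum_{i\in\mathbb D}\|V_ke_i\|_4^4\le1.$$

**Lemma 1.** *There is a tensor $\mathcal G$ supported on $\mathbb D^h$, with $\|\mathcal G\|_1=\ell+o(1)$ and $\|\mathcal G\|_F=\tilde O(R^{-h/2})$, such that every admissible pair satisfies*

$$\|\mathcal V(\mathcal G)+\mathcal Y\|_1\ge\ell+\frac\ell4\Big(1-\prod_k\kappa_k\Big)+(1-o(1))\|\mathcal Y\|_1-o(1). \tag{6}$$

*Proof.* Let $\rho=1/\ell$ and $\tau=\ell^2(2R)^{-h}$. Put $\mathcal G=\tau\Xi$, where the entries of $\Xi$ on $\mathbb D^h$ are independent, equal to each of $\pm1$ with probability $\rho/2$, and zero otherwise. The Frobenius bound always holds. The $l_1$ estimate holds with probability $1-o(1)$ by Chebyshev's inequality.

STEP 1. THE EXPECTATION. Let $\psi(z)=\frac32z^2-\frac12z^4$. Then $|z|-\psi(z)=\frac12|z|(|z|-1)^2(|z|+2)\ge0$. Hence $\theta=\max(\psi(z),0)/|z|$, taken as zero at $z=0$, lies between $0$ and $\min(1,\frac32|z|)$. For every real $y$,

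$$\max(|z|,|y|)\ge\theta|z|+(1-\theta)|y|\ge\psi(z)+(1-\tfrac32|z|)|y|.$$

Let $X=\langle u,\operatorname{vec}\Xi\rangle$ with $u\in\mathbb R^{\mathbb D^h}$ and $\|u\|_2\le1$. Then $\mathbb EX^2=\rho\|u\|_2^2$, and for $\rho\le1/6$,

$$\mathbb EX^4=\rho\|u\|_4^4+3\rho^2(\|u\|_2^4-\|u\|_4^4)\le\tfrac\rho2(\|u\|_2^2+\|u\|_4^4).$$

Since $X$ is symmetric,

$$\mathbb E|X+y|=\mathbb E\max(|X|,|y|)\ge\rho\big(\tfrac54\|u\|_2^2-\tfrac14\|u\|_4^4\big)+(1-\tfrac32\sqrt\rho)|y|.$$

Apply this to each entry of $(\mathcal V(\mathcal G)+\mathcal Y)/\tau$. The vectors $u$ are the rows of the Kronecker product of the $V_k$, restricted to $\mathbb D^h$. They satisfy $\sum_u\|u\|_2^2\ge(1-h\ell^{-2})(2R)^h$ and $\sum_u\|u\|_4^4=(2R)^h\prod_k\kappa_k$. This proves (6) for the expectation of its left side.

STEP 2. UNIFORM CONCENTRATION. A convex $L$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $uL$ with probability at most $Ce^{-u^2/C}$, for an absolute constant $C$ (Talagrand, 1995). As a function of $\Xi$, the left side of (6) is convex with $L=\tau N^{h/2}=\tilde O(R^{-h/2})$.

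For every $\Xi$, it is also $R^{O(1)}$-Lipschitz in the $\tilde O(R^2)$ entries of the $V_k$ and $w_k$, all of which lie in $[-1,1]$. A net of $\exp(\tilde O(R^2))$ admissible pairs therefore approximates it within $1/R$. By a union bound, with probability $1-o(1)$ the deviation from the mean is at most $\tilde O(R^{1-h/2})+2/R$ for all admissible pairs. This is $o(1)$ because $h\ge3$. $\square$

Fix such a $\mathcal G$, and set

$$\mathcal Z=\mathcal G+\mathcal K+\mathcal P,\qquad\Lambda=\ell+h+1.$$

For $\mathcal M=\mathcal W(\mathcal Z)$ with spread factors, we have

$$0<\|\mathcal M\|_F=\|\mathcal Z\|_F=O(r^{-(h-1)/2}). \tag{7}$$

**Lemma 2.** *There is a choice of $q$, depending only on $h$, such that for large $R$ and every $\omega$, some $t$ satisfies $\phi(\mathcal M+t\mathcal E_\omega)\le\Lambda+\varepsilon/4$.*

*Proof.* Adjoin a coordinate $0$ to $\mathbb R^r$. Let $\beta=q^{-1/3}$ and $\lambda=\|x+\beta e_0\|_2$, so that $\beta\le\lambda\le2\beta$ for large $R$. Consider the Householder reflection

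$$H=I-\frac{vv^T}{\lambda(\lambda+\beta)},\qquad v=x+(\beta+\lambda)e_0.$$

It satisfies $He_0=-(x+\beta e_0)/\lambda$. For $i\ge1$ we have $\|He_i-e_i\|_1\le3x_i/\beta^2$. This is at most $3\beta$ for all $i\ge1$, and is $O(1/R)$ for $i\in\mathbb D$.

Using (3), choose an orthogonal $U_k$ such that $U_k[z_k,W_k]$ is $H$ padded with zero rows. The vector

$$b_k=-\frac\lambda{\gamma_k}U_ke_{\omega_k}=x+\beta e_0-\frac\lambda{\gamma_k}Hc_k$$

satisfies $\|b_k-x\|_1\le6\beta$. Choose $t$ with $t\,\mathcal U(\mathcal E_\omega)=-b_1\circ\cdots\circ b_h$. Let $\mathcal H$ apply $H$ along every mode. By (4) and (5),

$$\begin{aligned}\phi(\mathcal M+t\mathcal E_\omega)&\le\|\mathcal H(\mathcal G)\|_1+\|\mathcal H(\mathcal K)\|_1+\|\mathcal H(\mathcal P)-b_1\circ\cdots\circ b_h\|_1\\&\le\ell+(h+1)+\varepsilon/8+C_h\beta+o(1),\end{aligned}$$

where $C_h$ does not depend on $q$. Fix $q$ so that $C_h\beta\le\varepsilon/16$. $\square$

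## 6 PROOF OF LEMMAS 3–5 AND THEOREM 2

The main step is to show that only a rank-one term of constant Frobenius norm can cancel $\mathcal P$.

**Lemma 3.** *There is $c_0\in(0,1)$, depending only on $h$, such that the following holds for large $R$. If an admissible pair satisfies $\min_k\kappa_k\ge1-\ell^{-1/2}$ and $\|\mathcal Y\|_1\le h+1+\varepsilon$, then $\|\mathcal T\|_F>c_0$.*

*Proof.* Write $u_{ka}=V_ke_a$ for $a\in\mathbb A$, and regard $\mathbb R^r$ as a coordinate subspace of $\mathbb R^N$.

STEP 1. ALIGNING THE COORDINATES. We have $\|V_ke_i\|_4^4\le\|V_ke_i\|_\infty^2$. By Markov's inequality, all but $o(R)$ of the columns $i\in\mathbb D$ contain an entry whose square is at least $1-\ell^{-1/4}$. These entries lie in distinct rows, since rows have norm at most one. Apply a signed row permutation to $V_k$ and $w_k$ that makes them positive diagonal entries. This changes neither the hypotheses nor the conclusion.

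From these indices, discard each $i$ for which $|v_i|>\ell\|v\|_1/R$ for some $v\in\{w_k\}\cup\{u_{ka}\}_{a\in\mathbb A}$. The remaining set $\mathbb J_k$ satisfies $|\mathbb D\setminus\mathbb J_k|=o(R)$. Let $Q_k$ be the coordinate projection onto $\mathbb J_k$. Then

$$\|Q_kv\|_2\le\tilde O(R^{-1/2})\|v\|_1\quad\text{for }v=w_k\text{ and }v=u_{ka}. \tag{8}$$

The $r\times r$ matrix $\bar V_k=Q_kV_k$ is a contraction with $\|\bar V_k-I\|_F=o(\sqrt R)$. Changing one mode at a time shows the following:

(F) Multiplying a flat tensor along its modes by matrices $\bar V_l$, or by their transposes, changes it by $o(\sqrt m)$ in Frobenius norm.

STEP 2. READING THE TRANSFORMS FROM $\mathcal Y$. Let $\mathcal S$ be $\mathcal S_a$ or $\mathcal F_k$, with its modes labeled by $l\ne k$. Let $\mathcal S'$ and $\tilde{\mathcal S}$ be its products with the $Q_l$ and with the $\bar V_l^T$, respectively. Define

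$$y_k(\mathcal S)=\mathcal Y_{(k)}\operatorname{vec}\mathcal S'=V_k(\mathcal K+\mathcal P)_{(k)}\operatorname{vec}\tilde{\mathcal S}+\big\langle\mathcal S,\circ_{l\ne k}Q_lw_l\big\rangle w_k.$$

The entries of $\mathcal S'$ are bounded by one, so $\|y_k(\mathcal S)\|_1\le\|\mathcal Y\|_1=O(1)$. We estimate the contributions of $\mathcal K$, $\mathcal P$ and $\mathcal T$ in turn.

By the choice of supports,

$$\mathcal K_{(k)}\operatorname{vec}\mathcal S_a=(1/q+o(1))e_a,\qquad\mathcal K_{(k)}\operatorname{vec}\mathcal F_k=x_B.$$

The rows of $\mathcal K_{(k)}$ in $\mathbb A$ have norm at most $m^{-1/2}$. The rows in $\mathbb D$ form a matrix of operator norm $O((mR)^{-1/2})$. By (F), replacing $\mathcal S$ with $\tilde{\mathcal S}$ changes the $\mathbb A$-part of the product by $o(1)$ and its $\mathbb D$-part by $o(R^{-1/2})$, in $l_2$ norm.

Put $\eta=\max_{l,a}\|Q_lu_{la}\|_2\le1$. Since $\|\mathcal S\|_\sigma=O(\sqrt{m/R})$, $\|\bar V_lx_B\|_2\le R^{-1/2}$ and $\|\bar V_lx_A\|_2\le\eta$, we get

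$$\mathcal P_{(k)}\operatorname{vec}\tilde{\mathcal S}=O(R^{-1/2})\,x+O(\eta)\,x_B.$$

By flatness and (8), the contribution of $\mathcal T$ has $l_1$ norm at most $\tilde O(R^{-1/2})\|\mathcal T\|_1$. Therefore

$$y_k(\mathcal S_a)=u_{ka}/q+\mathrm{err},\qquad y_k(\mathcal F_k)=V_kx_B+\mathrm{err}, \tag{9}$$

where each error has the form $\sum_{b\in\mathbb A}o(1)\,u_{kb}+\xi+\zeta$ with

$$\|\xi\|_2\le(o(1)+O(\eta))R^{-1/2},\qquad\|\zeta\|_1\le\tilde O(R^{-1/2})\|\mathcal T\|_1.$$

STEP 3. BOUNDING THE ERRORS. Let $\Gamma=\max_{k,a}\|u_{ka}\|_1$. Taking $l_1$ norms in the first identity of (9), and using $\|\xi\|_1\le\sqrt N\|\xi\|_2$, gives

$$\Gamma\le\tilde O(1)+\tilde O(R^{-1/2})\|\mathcal T\|_1.$$

The sign tensor of $\mathcal T$ has rank at most one. Pairing it with $\mathcal T=\mathcal Y-\mathcal V(\mathcal K+\mathcal P)$ gives

$$\|\mathcal T\|_1\le\|\mathcal Y\|_1+N^{h/2}\|\mathcal K\|_\sigma+\|\mathcal V(\mathcal P)\|_1\le\tilde O(1+\Gamma).$$

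Here we used (5), the bound $\|V_kx_B\|_1\le\sqrt{N/R}$, and the fact that each term of $\mathcal P$ contains $x_A$ at most once.

The two inequalities imply that $\Gamma$ and $\|\mathcal T\|_1$ are $\tilde O(1)$. By (8), $\eta=o(1)$. Thus $\|\xi\|_2=o(R^{-1/2})$ and $\|\zeta\|_1=o(1)$ in (9).

Let $f_k=Q_k\mathbf 1_{\mathbb B}$, so that $\|f_k\|_\infty\le1$ and $\|f_k\|_2\le\sqrt R$. Pairing the first identity of (9) with $f_k$ and maximizing over $a$ yields

$$\max_a|\langle f_k,u_{ka}\rangle|=O(1). \tag{10}$$

STEP 4. LOCATING THE $l_1$ MASS OF $\mathcal Y$. Consider $\mathcal Q(\mathcal Y)=\bar{\mathcal V}(\mathcal K+\mathcal P)+\mathcal Q(\mathcal T)$. By (F), $\bar{\mathcal V}(\mathcal L/m)$ is within $o(m^{-1/2})$ of $\mathcal L/m$ in Frobenius norm. The images of the other terms of $\mathcal K+\mathcal P$ have norm $O(\eta m^{-1/2}+R^{-h/2})$. By (8), $\|\mathcal Q(\mathcal T)\|_F=\tilde O(R^{-h/2})$. Hence $\|\mathcal Q(\mathcal Y)-\mathcal L/m\|_F=o(m^{-1/2})$.

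The support of $\mathcal L$ has $m$ entries, so the $l_1$ difference on that support is $o(1)$. Consequently,

$$\|\mathcal Q(\mathcal Y)\|_1\ge1+\varepsilon_0-o(1),\qquad\text{where }\varepsilon_0=\|\mathcal Q(\mathcal Y)-\mathcal L/m\|_1.$$

Next, let $\tilde u_{ka}=q(I-Q_k)y_k(\mathcal S_a)$ and $d_{ka}=\|\tilde u_{ka}\|_1-1$. By (9) and $\eta=o(1)$, we have $\|\tilde u_{ka}-u_{ka}\|_2=o(1)$. Thus $\|\tilde u_{ka}\|_2=1+o(1)$ and $d_{ka}\ge-o(1)$. The $\mathcal S_a$ have disjoint supports, so the $l_1$ mass of $\mathcal Y$ on

$$\{i:\ i_k\notin\mathbb J_k,\ \ i_l\in\mathbb J_l\cap\mathbb C\text{ for }l\ne k\}$$

is at least $1+q^{-1}\sum_ad_{ka}$. Let $\varepsilon_k$ be its mass on the same set with $\mathbb B$ in place of $\mathbb C$.

These $2h$ sets and $\prod_l\mathbb J_l$ are pairwise disjoint. Therefore

$$\varepsilon_0+\sum_{k=1}^h\Big(\varepsilon_k+\frac1q\sum_ad_{ka}\Big)\le\varepsilon+o(1). \tag{11}$$

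In particular, each of $\varepsilon_0$, $\varepsilon_k$ and $q^{-1}\sum_ad_{ka}$ is at most $\varepsilon+o(1)$.

STEP 5. TWO TEST VECTORS FOR EACH MODE. We have

$$\langle f_k,y_k(\mathcal F_k)\rangle=\langle\mathcal Q(\mathcal Y),\mathbf 1_{\mathbb B}\circ_k\mathcal F_k\rangle\ge1-\varepsilon_0.$$

Together with (9)–(11), this gives

$$\tfrac12\le\langle f_k,V_kx_B\rangle\le1,\qquad|\langle f_k,V_kx_A\rangle|=O(1). \tag{12}$$

Also, $\|\tilde u_{ka}\|_\infty\ge\|\tilde u_{ka}\|_2^2/\|\tilde u_{ka}\|_1\ge1-d_{ka}-o(1)$. The signed coordinate vector $g_{ka}$ at a largest entry of $\tilde u_{ka}$ therefore satisfies $\|\tilde u_{ka}-g_{ka}\|_1\le3d_{ka}+o(1)$.

Let $g_k$ be the sum of the $g_{ka}$ with $d_{ka}\le1/4$. Their coordinates lie outside $\mathbb J_k$. They are distinct because the rows of $V_k$ have norm at most one and $2(3/4)^2>1$. Hence $\|g_k\|_\infty\le1$ and $\|g_k\|_2\le\sqrt q$.

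By (11), at most $4q\varepsilon+o(1)$ indices $a$ are omitted, and each of them has $\|\tilde u_{ka}\|_1\le5d_{ka}$. It follows that $\|\sum_a\tilde u_{ka}-g_k\|_1\le5q\varepsilon+o(1)$, and so $\langle g_k,\sum_a\tilde u_{ka}\rangle\ge q(1-9\varepsilon)-o(1)$. Thus

$$\langle g_k,V_kx_A\rangle\ge\alpha/2,\qquad|\langle g_k,V_kx_B\rangle|\le\sqrt{q/R}. \tag{13}$$

STEP 6. USING THAT $\mathcal T$ HAS RANK ONE. Let $\mathcal A_0=f_1\circ\cdots\circ f_h$, and obtain $\mathcal A_k$ from it by replacing $f_k$ with $g_k$. Recall that $\mathcal T=\mathcal Y-\mathcal V(\mathcal K)-\mathcal V(\mathcal P)$. From (5) and (12), $|\langle\mathcal T,\mathcal A_0\rangle|=O(1)$. For $k\ge1$, the estimates (5) and (11)–(13) give

$$|\langle\mathcal Y,\mathcal A_k\rangle|\le\varepsilon_k\le\varepsilon+o(1),\qquad\langle\mathcal V(\mathcal K),\mathcal A_k\rangle=o(1),$$

$$\langle\mathcal V(\mathcal P),\mathcal A_k\rangle\ge2^{-h}\alpha-o(1)=4\varepsilon-o(1).$$

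Hence $|\langle\mathcal T,\mathcal A_k\rangle|\ge2\varepsilon$. Since $\mathcal T$ is an outer product,

$$(2\varepsilon)^h\le\prod_{k=1}^h|\langle\mathcal T,\mathcal A_k\rangle|=|\langle\mathcal T,g_1\circ\cdots\circ g_h\rangle|\,|\langle\mathcal T,\mathcal A_0\rangle|^{h-1}\le O(1)\,q^{h/2}\|\mathcal T\|_F.\qquad\square$$

The next lemma reduces arbitrary $n$ to the $N$ rows allowed in Definition 2. It uses leverage score sampling, as in Spielman & Srivastava (2011).

**Lemma 4.** *Let $R$ be large, let $\mathcal A\in\mathbb R^{n\times\cdots\times n}$, and let $E_1,\dots,E_h\subset\mathbb R^n$ be subspaces of dimension at most $3R$. There are $D_k\in\mathbb R^{N\times n}$ such that $\|\mathcal D(\mathcal A)\|_1\le\|\mathcal A\|_1$ and*

$$(1-\ell^{-2})\|v\|_2^2\le\|D_kv\|_2^2\le\|v\|_2^2\quad\text{for all }v\in E_k.$$

*Proof.* Let $v_i^T$ be the rows of an orthonormal basis matrix of $E_k$. Independently for all $i$ and $k$, keep coordinate $i$ with probability $p_i=\min(1,\ell^6\|v_i\|_2^2)$, and scale it by $p_i^{-1/2}$. The expected number kept in a mode is at most $3R\ell^6$. By Chebyshev's inequality, more than $N$ are kept with probability $o(1/R)$.

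For independent centered symmetric $d\times d$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le b$, matrix Bernstein gives $\Pr(\|\sum_iX_i\|\ge u)\le2d\exp(-u^2/(2b+2bu/3))$ (Tropp, 2012). Apply it to the sampled Gram matrix minus $I$, with $b=\ell^{-6}$ and $u=\ell^{-2}/2$. Squared norms on $E_k$ are then preserved within factors $1\pm u$, except with probability $o(1/R)$.

Each coordinate multiplier has mean $\sqrt{p_i}\le1$. By Markov's inequality, the $l_1$ norm of $\mathcal A$ grows by a factor at most $1+1/R$ with probability at least $1/(R+1)$. Some outcome therefore meets all three requirements. Divide each sampling matrix by $\sqrt{1+u}$ and pad it with zero rows. $\square$

We also need a continuity bound independent of $n$. The vertex argument below is the one used to bound the number of outcomes of an optimal quantum measurement (Davies, 1978).

**Lemma 5.** *If every mode unfolding of $\mathcal A$ has rank at most $d\le n$, then every $\mathcal X$ satisfies $\phi(\mathcal A)\le\phi(\mathcal X)+d^h\|\mathcal X-\mathcal A\|_F$.*

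*Proof.* Let $\mathcal U$ attain $\phi(\mathcal X)$. Let $B_k\in\mathbb R^{n\times d}$ have orthonormal columns whose span contains the mode-$k$ fibers of $\mathcal A$, and let $v_i^T$ be the nonzero rows of $U_kB_k$.

The set $\{\pi\ge0:\sum_i\pi_iv_iv_i^T=I\}$ is a bounded polytope containing $\mathbf 1$. Each vertex has at most $d^2$ nonzero coordinates. Independently for each mode, choose a random vertex $\pi$ with mean $\mathbf 1$, and set $\pi_i=0$ on zero rows. Put $\theta_{k,i}=\mathbb E\sqrt{\pi_i}$. By Cauchy–Schwarz, $\theta_{k,i}^2\le\Pr(\pi_i>0)$. Thus $\theta_{k,i}\le1$ and $\|\theta_k\|_2\le d$.

The matrix $\operatorname{diag}(\sqrt\pi)U_kB_k$ has orthonormal columns, so it equals $U_k'B_k$ for some orthogonal $U_k'$. Therefore

$$\phi(\mathcal A)\le\mathbb E\|\mathcal U'(\mathcal A)\|_1=\sum_i\Big(\prod_k\theta_{k,i_k}\Big)|\mathcal U(\mathcal A)_i|\le\|\mathcal U(\mathcal X)\|_1+d^h\|\mathcal X-\mathcal A\|_F.\qquad\square$$

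*Proof of Theorem 2.* We first show that, for large $R$ and every $\omega$,

$$\phi(\mathcal M+t\mathcal E_\omega)>\Lambda+3\varepsilon/4\quad\text{whenever }|t|\le c_0. \tag{14}$$

Suppose otherwise, and let $\mathcal U$ attain the value on the left. Apply Lemma 4 to $\mathcal U(\mathcal M+t\mathcal E_\omega)$, with $E_k$ the column space of $U_k[W_k,e_{\omega_k}]$. Put $V_k=D_kU_kW_k$ and $\mathcal T=t\,\mathcal D(\mathcal U(\mathcal E_\omega))$. This pair is admissible, $\|\mathcal T\|_F\le c_0$, and $\|\mathcal V(\mathcal G)+\mathcal Y\|_1\le\Lambda+3\varepsilon/4$. Lemma 1 now gives $\kappa_k\ge1-O(1/\ell)$ and $\|\mathcal Y\|_1\le h+1+\varepsilon$. This contradicts Lemma 3 and proves (14).

If some entry $\omega$ is missing, all tensors $\mathcal M+t\mathcal E_\omega$ are feasible. Lemma 2 then gives $\phi(\hat{\mathcal X})\le\Lambda+\varepsilon/4$.

(i) By (14) with $t=0$ and Lemma 5, $\|\hat{\mathcal X}-\mathcal M\|_F\ge\varepsilon/(2r^h)$. The claim follows from (7).

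(ii) Let $t=\hat{\mathcal X}_\omega-\mathcal M_\omega$. The tensor $\mathcal M+t\mathcal E_\omega$ is within $\delta$ of $\hat{\mathcal X}$, and its unfoldings have rank at most $r+1$. For small enough $c$, Lemma 5 and (7) give

$$\phi(\mathcal M+t\mathcal E_\omega)\le\Lambda+\varepsilon/4+(r+1)^h\delta\le\Lambda+3\varepsilon/4.$$

By (14), $\|\hat{\mathcal X}-\mathcal M\|_F\ge|t|>c_0$. The claim again follows from (7). $\square$

## 7 TC-U1 WITH GIVEN TRANSFORMS

**Transforms learned from the complete tensor.** It would not help to assume (2) at transforms attaining $\phi(\mathcal M)$. In Theorem 2, let each $W_k$ be the first $r$ columns of a normalized Hadamard matrix of order $n\ge4r^4$, and let $\bar W$ be its first $r^2$ columns.

The proof of Lemma 5, with $\mathcal A=\mathcal X=\mathcal M$, yields $V_k\in\mathbb R^{r^2\times r}$ with orthonormal columns and $\|\mathcal V(\mathcal Z)\|_1=\phi(\mathcal M)$. Append columns to $V_k$ to obtain an orthogonal matrix $O_k$. Then $\mathcal M$ has core $\mathcal V(\mathcal Z)$ and factors $\bar WO_k^T$, whose rows have $l_1$ norm at most $r^2/\sqrt n\le1/2$. With one entry missing, Property 1 gives (2) at transforms attaining $\phi(\mathcal M)$, while Theorem 2 still applies.

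**Transforms given on some modes.** Suppose that $s$ further modes carry given orthogonal transforms, in addition to the $h\ge3$ learned modes. Let $\mathcal B$ be an order-$s$ tensor whose given transform is a single entry equal to one. Take the data $\mathcal B\circ\mathcal M$ and $\delta=0$, and omit exactly the entries whose last $h$ indices equal $\omega$.

After the given transforms, a completion has one slice $\mathcal M+t\mathcal E_\omega$, and its other slices are arbitrary multiples of $\mathcal E_\omega$. A minimizer sets those other slices to zero. It therefore equals $\mathcal B\circ\hat{\mathcal X}$ for a minimizer $\hat{\mathcal X}$ of (1), and the bound in Theorem 2(ii) is unchanged. We make no claim for models with only one or two learned modes.

## REFERENCES

Anonymous. High-order tensor recovery with a tensor $U_1$ norm. Manuscript under double-blind review, supplementary material, 2023.

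E. J. Candès and Y. Plan. Matrix completion with noise. *Proceedings of the IEEE*, 2010.

E. B. Davies. Information and quantum measurement. *IEEE Transactions on Information Theory*, 1978.

M. Enríquez, Z. Puchała, and K. Życzkowski. Minimal Rényi–Ingarden–Urbanik entropy of multipartite quantum states. arXiv:1506.04788, 2015.

R. Gribonval and K. Schnass. Dictionary identification: Sparse matrix-factorization via $\ell_1$-minimization. *IEEE Transactions on Information Theory*, 2010.

H. Kong, C. Lu, and Z. Lin. Tensor Q-rank: New data dependent definition of tensor rank. *Machine Learning*, 2021.

F. Krahmer and D. Stöger. On the convex geometry of blind deconvolution and matrix completion. *Communications on Pure and Applied Mathematics*, 2021.

C. Lu, X. Peng, and Y. Wei. Low-rank tensor completion with a new tensor nuclear norm induced by invertible linear transforms. In *CVPR*, 2019.

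C. Mu, B. Huang, J. Wright, and D. Goldfarb. Square deal: Lower bounds and improved relaxations for tensor recovery. In *ICML*, 2014.

Z. Shakeri, A. D. Sarwate, and W. U. Bajwa. Identifiability of Kronecker-structured dictionaries for tensor data. *IEEE Journal of Selected Topics in Signal Processing*, 2018.

G.-J. Song, M. K. Ng, and X. Zhang. Tensor completion by multi-rank via unitary transformation. arXiv:2012.08784, 2020.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 2011.

D. A. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. In *COLT*, 2012.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 1995.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

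R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. Yuan and C.-H. Zhang. On tensor completion via nuclear norm minimization. *Foundations of Computational Mathematics*, 2016.

Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *Journal of Machine Learning Research*, 2020.

Z. Zhang and S. Aeron. Exact tensor completion using t-SVD. *IEEE Transactions on Signal Processing*, 2017.

J. Zheng, W. Lu, W. Wang, Y. Cao, X. Zhang, and X. Jiang. Handling the non-smooth challenge in tensor SVD: A multi-objective tensor recovery framework. In *ECCV*, 2024.
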